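# Closed form conversion from delay dependent to relative priority in M/G/1 queues stops at three classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed form expressions for the parameters of a dynamic priority scheme let a service provider turn target mean waiting times directly into a scheduler. Gupta, Hemachandra and Venkateswaran obtained such expressions for relative priority in the 2-class M/G/1 queue, together with an explicit conversion from delay dependent priority. We determine how far these expressions extend.

Our *first result* gives their exact algebraic complexity. Consider any stable non-preemptive M/G/1 queue with $N\ge2$ classes, positive loads and finite second moments of service time. The ratio of any two positive relative priority parameters is an algebraic function of the target vector. Its degree is the ordered Bell number $d_N=1,3,13,75,541,\dots$, and its Galois group is the full symmetric group.

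Our *second result* is the resulting lower bound. Radicals suffice for $N\le3$. For $N\ge4$, no formula valid on an open set of targets can be built from radicals, exponentials, logarithms, antiderivatives and roots of polynomials of degree below $d_N$. The same holds for the conversion from delay dependent to relative priority, although the opposite conversion needs only square roots. These bounds concern exact expressions, not numerical approximation.

## 1 Introduction

Data networks and computing facilities often promise different delays to different classes of users. In a multi-class queueing model, such a promise is a vector of mean waiting times. The operator must know whether the vector is achievable and which scheduling parameters achieve it. The second question is the *synthesis* problem.

The achievable vectors form a polytope (see [3], [6]), and a parametrized family of policies that achieves all of them is called *complete* (see [14]). Two well known families are Kleinrock's delay dependent priority (DDP, see [13]) and the relative priority (RP) scheme of Haviv and van der Wal (see [10]). Federgruen and Groenevelt [6] solved the synthesis problem for a generalized DDP with any number of classes. Hassin, Puerto and Fernández [8] used discriminatory processor sharing, the time sharing counterpart of RP, for optimal control.

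Gupta, Hemachandra and Venkateswaran [1] proved that four dynamic priority schemes are complete for two classes. They gave an explicit formula relating the DDP and RP parameters, and they obtained the optimal RP parameter of a data network model in closed form. RP is their preferred tool in applications because its mean waiting times are known exactly. They end by proposing an extension to $N$ classes and raising the synthesis problem.

For every $N$, the mean waiting times under RP solve a linear system, so one might expect explicit synthesis to extend as well. We show that it extends by exactly one class. Let $d_N$ be the number of ordered partitions of a set with $N-1$ elements, so that $d_N\ge(N-1)!$.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $d_N$ | 1 | 3 | 13 | 75 | 541 | 4683 |

Our contributions hold for *every* vector of positive loads with sum below one.

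1. The algebraic complexity of RP synthesis (Theorem 3.4).
   - Each ratio of parameters has degree exactly $d_N$ in the target vector.
   - Its Galois group is the symmetric group on $d_N$ letters.
2. The limit of closed form synthesis and equivalence (Theorems 3.5 and 3.6).
   - One cubic equation handles three classes.
   - For $N\ge4$, an equation of degree at least $d_N$ is unavoidable, even if radicals, exponentials and antiderivatives are free.

The synthesis equations have the form of the likelihood equations of the Zermelo, or Bradley–Terry, paired comparison model [18]. They therefore describe the critical points of a product of powers of linear forms. For generic exponents, Varchenko [17] and Orlik and Terao [15] counted such critical points. A count does not exclude a formula, however. Huh and Sturmfels [11] describe likelihood equations of degree six that are solvable by radicals (see also [9]). Moreover, a fixed queue has only $N-1$ free targets, while the product has $N(N+1)/2$ exponents. Galois groups can shrink on such a thin family, so the generic case would not answer our question. Galois theory was used to exclude exact algorithms in geometric optimization by Bajaj [2]. We know of no earlier bound of this kind for the synthesis of priority policies.

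Our method has three parts. First, we find all complex solutions at the global first come first served (FCFS) target, using Varchenko's idea of one critical point per chamber. Second, classes with equal targets can be merged, which gives an induction on $N$. Third, we construct a loop of complex targets that exchanges exactly two solutions. Looking for such a loop is a standard strategy (see Harris [7]). The main work is to construct it without any genericity assumption on the loads.

### 1.1 Paper organization

Section 2 describes the policies and defines closed form expressions. Section 3 presents the main results, and Section 4 gives applications. Section 5 discusses their scope. Proofs are in the appendices.

## 2 Parametrized dynamic priority policies and their synthesis

A single work conserving, non-preemptive server handles $N\ge2$ independent Poisson streams. Class $k$ has arrival rate $\lambda_k$, load $\rho_k>0$ and finite second moment of service time $s_k^{(2)}$. Assume $\rho=\sum_k\rho_k<1$, and put $W_0=\sum_k\lambda_ks_k^{(2)}/2$. The loads are fixed throughout.

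For a vector $W=(W_1,\dots,W_N)$, write $\overline W=\sum_k\rho_kW_k/\rho$. Kleinrock's conservation law says that mean waiting times satisfy $\overline W=W_0/(1-\rho)$. We choose the unit of time so that this number is 1, and set
$$H=\{W\in\mathbb C^N:\overline W=1\},\qquad Y=\{w\in\mathbb C^N:\overline w=0\}.$$
Global FCFS achieves $\mathbf 1=(1,\dots,1)$. The field of rational functions on $H$ is denoted by $\mathbb C(H)$.

### 2.1 Delay dependent priority policy

Under DDP, a waiting class $k$ customer gains priority at rate $b_k$, and the customer with the highest priority is served next. For $0<b_1\le\dots\le b_N$, the mean waiting times satisfy (see [13])
$$W_k\Big(1-\sum_{i>k}\rho_i\big(1-\tfrac{b_k}{b_i}\big)\Big)=1-\sum_{i<k}\rho_iW_i\big(1-\tfrac{b_i}{b_k}\big).\tag{1}$$
Synthesis for DDP is due to [6]. We need it in the following form.

**Lemma 2.1.** *The ratios $b_k/b_{k+1}$ are determined by $W$, and are obtained from it by arithmetic operations and square roots.*

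*Proof.* See Appendix A.

### 2.2 Relative priority policy

Under RP, class $k$ has a parameter $p_k>0$. Each waiting customer is chosen next with probability proportional to the parameter of its class. The mean waiting times satisfy (see [10])
$$W_k=W_0+\sum_{j=1}^N\rho_j(W_j+W_k)\frac{p_j}{p_j+p_k}.\tag{2}$$
Introduce
$$r_k=\frac{\rho_k}{2-\rho},\qquad q_k=\frac1{p_k},\qquad t(z,z')=\frac{z-z'}{z+z'},\qquad t_{kj}=t(q_k,q_j).$$
Write $r=\sum_kr_k<1$, $r_K=\sum_{k\in K}r_k$ and $n_{jk}=r_jr_k(W_j+W_k)$. Since $p_j/(p_j+p_k)=(1+t_{kj})/2$, system (2) is equivalent to $W\in H$ together with
$$F_k(W,t):=W_k-\overline W-\sum_jr_j(W_j+W_k)t_{kj}=0,\qquad k=1,\dots,N.\tag{3}$$
The vector $F$ is linear in $W$. It always lies in $Y$, because $t_{kj}=-t_{jk}$.

**Lemma 2.2.** *The set $\mathcal O$ of vectors achieved by RP with positive parameters is open in $H\cap\mathbb R^N$ and contains $\mathbf 1$. Each $W\in\mathcal O$ determines the ratios $p_i/p_j$, and they are analytic in $W$.*

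*Proof.* See Appendix B.

### 2.3 Closed form expressions

We use a generous notion of formula, in the tradition of Liouville (see [12]). An analytic germ has a *formula of order $m$* if it belongs to the last of a finite chain of fields of meromorphic germs
$$\mathbb F_0\subset\mathbb F_1\subset\cdots,\qquad \mathbb F_{i+1}=\mathbb F_i(y).$$
Here $\mathbb F_0$ is the field of complex rational functions of the variables, and each step is of one of three types:

- (a) all first partial derivatives of $y$ lie in $\mathbb F_i$;
- (b) $y\ne0$, and all first partial derivatives of $y$, divided by $y$, lie in $\mathbb F_i$;
- (c) $y$ is algebraic of degree at most $m$ over $\mathbb F_i$.

Order 1 already allows radicals of every degree, exponentials, logarithms, trigonometric functions and antiderivatives, nested to any finite depth. Constants may depend on the loads in any way.

## 3 Algebraic degree and the limit of closed form equivalence

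We now allow complex parameters. Let $U$ be the set of $q\in(\mathbb C\setminus\{0\})^N$, taken up to a common factor, with $q_j+q_k\ne0$ for all $j,k$. A *solution* at $W\in H$ is a point of $U$ satisfying (3). It is *nondegenerate* if the derivative of $F$ with respect to $q$ is an isomorphism onto $Y$. Solving the linear system (3) for $W\in H$ defines a rational map $W=f(q)$.

### 3.1 Two and three classes

Put $c_k=r_k(W_k-\overline W)$. For $N=2$, system (3) reads $t_{12}=c_1/n_{12}$. This is the rational inversion behind the formulas of [1].

For $N=3$, write $t=t_{12}$. The first two equations give
$$t_{13}=\frac{c_1-n_{12}t}{n_{13}},\qquad t_{23}=\frac{c_2+n_{12}t}{n_{23}}.$$
The set $U$ is an open part of the surface $t_{12}(1-t_{13}t_{23})=t_{13}-t_{23}$. Substitution yields the cubic
$$t\big[n_{13}n_{23}-(c_1-n_{12}t)(c_2+n_{12}t)\big]=n_{23}(c_1-n_{12}t)-n_{13}(c_2+n_{12}t).\tag{4}$$
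The parameters follow from $p_j/p_k=(1+t_{kj})/(1-t_{kj})$, so radicals suffice for three classes. Only linear equations were eliminated. Hence a solution is nondegenerate exactly when its $t$ is a simple root of (4).

### 3.2 Solutions at the global FCFS target

An *odd necklace* is a partition of the classes into an odd number of blocks, together with a cyclic order of the blocks. Let $X$ be the set of solutions at $W=\mathbf 1$.

**Lemma 3.1.**

1. *The set $X$ is in bijection with the odd necklaces, and $q_j=q_k$ exactly when $j$ and $k$ share a block. It has $d_N$ elements, all nondegenerate.*
2. *The set $H_{\rm reg}$ of targets with $d_N$ nondegenerate solutions is Zariski open. These solutions form a connected covering of $H_{\rm reg}$, and $f$ has degree $d_N$.*

*Proof.* See Appendix B.

For four classes, one solution has all $q_k$ equal. The other twelve arise by joining one of the six pairs and choosing one of two cyclic orders.

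Continuing the solutions along loops in $H_{\rm reg}$ gives a transitive group $G$ of permutations of $X$. This monodromy group equals the Galois group of the normal closure of $\mathbb C(U)$ over $\mathbb C(H)$ (see [7, Section I]).

### 3.3 The Galois group

For $i\ne j$, let $X_{ij}\subset X$ be the set of solutions with $q_i=q_j$. *Merging* $i$ and $j$ replaces them by one class of load $\rho_i+\rho_j$. It identifies $X_{ij}$ with the solution set of the merged queue at its FCFS target.

**Lemma 3.2.** *Every permutation of $X_{ij}$ in the monodromy group of the merged queue is the restriction of an element of $G$.*

**Lemma 3.3.** *If $N\ge4$, then for some $i\ne j$ the group $G$ contains a permutation that exchanges two elements of $X_{ij}$ and fixes every other element of $X$.*

*Proofs.* See Appendix B.

These lemmas lead to our first main result.

**Theorem 3.4.** *For every $N\ge2$ and all positive loads with $\rho<1$, the group $G$ is the full symmetric group on $d_N$ letters. Near each point of $\mathcal O$, every ratio $p_i/p_j$ with $i\ne j$ has degree $d_N$ over $\mathbb C(H)$, and its minimal polynomial has this Galois group.*

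*Proof.* See Appendix C.

### 3.4 Lower bound for synthesis and equivalence

**Theorem 3.5.** *Let $N\ge4$ and $i\ne j$. At every point of $\mathcal O$, the least order of a formula for $p_i/p_j$ in terms of $W$ is exactly $d_N$.*

*Proof.* See Appendix C.

As in [1], call $b$ and $p$ *equivalent* if they give the same mean waiting times. An equivalent $p$ exists whenever the DDP vector $W(b)$ lies in $\mathcal O$. By Lemma 2.2, this includes all $b$ with nearly equal entries.

**Theorem 3.6.** *Let $N\ge4$, $0<b_1<\dots<b_N$ and $W(b)\in\mathcal O$. Near this point, each ratio $p_i/p_j$ ($i\ne j$) of the equivalent RP parameters has degree $d_N$ as a function of the ratios $b_k/b_{k+1}$. It has no formula of order below $d_N$ in these variables.*

*Proof.* See Appendix C.

The two directions of the equivalence thus behave very differently. To pass from $p$ to an equivalent $b$, one solves the linear system (2) and applies Lemma 2.1, so square roots suffice for every $N$. To pass from $b$ to $p$, radicals suffice if and only if $N\le3$.

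## 4 Some applications of the lower bound

### 4.1 Instances with rational data

The absence of a general formula leaves open whether each rational instance has its own expression in radicals. This also fails.

**Theorem 4.1.** *Let $N\ge4$ and let the loads be rational. There is a set of rational targets, dense in $\mathcal O$, for which $p_1/p_2$ has degree $d_N$ over $\mathbb Q$ and full symmetric Galois group. These numbers are not expressible by radicals over $\mathbb Q$.*

*Proof.* See Appendix C.

### 4.2 Optimal utility in a data network

The network model in [1, Section 4.2] has one real-time class and one best-effort class. A tail approximation converts the real-time requirement into a bound on the mean waiting time. With $N-1$ real-time classes whose requirements must all be met, the corresponding problem is
$$\min W_N\quad\text{subject to}\quad W_k\le T_k,\quad k<N.$$
Suppose that the point of $H$ with first coordinates $T_1,\dots,T_{N-1}$ lies in $\mathcal O$. By the conservation law, it is the unique optimal vector. The $T_k$ are affine coordinates on $H$, so our results apply to the optimal RP parameters as functions of the $T_k$. Two real-time classes lead to the cubic (4). With three, there is no formula of order below 13.

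### 4.3 Discriminatory processor sharing

Suppose that all service times are exponential with a common rate $\mu$. The mean sojourn times under discriminatory processor sharing with weights $p_k$ satisfy (2) with $1/\mu$ in place of $W_0$ (see [5]). After rescaling time, Theorems 3.4, 3.5 and 4.1 therefore hold for the weights that achieve given mean sojourn times.

## 5 Discussion

Whatever the loads, synthesis for RP is rational for two classes, solvable by radicals for three, and has no formula of order below $d_N$ for $N\ge4$. The conversion from DDP to RP meets the same obstruction. An $N$-class version of the explicit equivalence in [1] must therefore be stated implicitly or computed iteratively.

Iterative computation remains available, since the proof of Lemma 2.2 expresses synthesis as the maximization of a strictly concave function. Special targets, such as global FCFS, can also have simple parameters.

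Our results do not cover the earliest due date, priority jump and probabilistic priority schemes of [1]. It would be interesting to obtain comparable bounds for them, and for processor sharing with arbitrary unequal service rates.

## Appendix A. Synthesis for delay dependent priority

***Proof of Lemma 2.1.*** Put
$$g_k=\sum_{i>k}\rho_i\frac{b_k}{b_i},\quad h_k=\sum_{i\le k}\rho_iW_i\frac{b_i}{b_k},\quad a_k=1-\sum_{i\le k}\rho_iW_i,\quad a_k'=1-\sum_{i>k}\rho_i.$$
Equation (1) becomes $W_k(a_k'+g_k)=a_k+h_k$. In particular, $h_1=\rho_1W_1$ and $g_1=1/W_1-a_1'$. With $s=b_k/b_{k+1}$, we have
$$g_{k+1}=g_k/s-\rho_{k+1},\qquad h_{k+1}=sh_k+\rho_{k+1}W_{k+1}.$$
The equation for class $k+1$ is therefore
$$h_ks^2+(a_k-a_k'W_{k+1})s-W_{k+1}g_k=0.$$
Since $g_k,h_k>0$ for $k<N$, it has exactly one positive root. This determines the ratios successively. ∎

## Appendix B. Proofs of lemmas

### B.1 Preliminary facts

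Summing (3) with weights $r_k$ over a set $K$ of classes gives
$$\sum_{k\in K}r_k(W_k-\overline W)=\sum_{k\in K,\ j\notin K}n_{jk}t_{kj}.\tag{5}$$

Let $\theta_k=\log q_k$, so that $t_{kj}=\tanh((\theta_k-\theta_j)/2)$. Let $J:Y\to Y$ be the derivative of $F$ in $W$, and let $-D$ be its derivative in $\theta$. With $A_k=1-\sum_jr_jt_{kj}$,
$$(Jw)_k=A_kw_k-\sum_jr_jw_jt_{kj},\qquad (D\eta)_k=\tfrac12\sum_jr_j(W_j+W_k)(1-t_{kj}^2)(\eta_k-\eta_j).$$
The map $D$ is represented by the symmetric form
$$M(\xi,\eta)=\sum_kr_k\xi_k(D\eta)_k=\tfrac12\sum_{j<k}n_{jk}(1-t_{jk}^2)(\xi_j-\xi_k)(\eta_j-\eta_k),\tag{6}$$
where $\xi$ and $\eta$ are taken modulo constant vectors. Wherever $J$ is invertible, $f$ is holomorphic and $J\,df=D$.

Identify $q\in U$ with its matrix $(t_{kj})$, and let $\overline U$ be the closure of $U$ in $\mathbb C^{N\times N}$. Since $q_k/q_j=(1+t_{kj})/(1-t_{kj})$, a point of $\overline U$ divides the classes into ordered *levels*:

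- If $k$ is in a lower level than $j$, then $t_{kj}=-1$.
- Within a level, $t_{kj}=t(q_k,q_j)$ for nonzero numbers $q_k$, no two of which sum to zero.

The points of $U$ are those with one level. A *tie set* is an equivalence class of the relation $t_{jk}=0$. Finally, let
$$Z=\{(W,t)\in H\times\overline U:F(W,t)=0\},$$
and let $\pi:Z\to H$ be the projection. The set $Z$ is algebraic.

**Lemma B.1.** *If $W^*\in H$ has positive entries, then $\pi$ is proper with finite fibres over a neighbourhood of $W^*$.*

*Proof.* Compact affine algebraic sets are finite, so it suffices to bound $t$. Suppose that $W\to W^*$ while some entry of $t$ tends to infinity. By approximation, we may take the matrices from $U$ and assume only that $F\to0$. Pass to a subsequence along which all ratios $q_j/q_k$ converge on the Riemann sphere.

Some ratio $q_j/q_i$ tends to $-1$. Scale so that $q_i=1$, and let $I_\pm$ be the two nonempty sets of classes with $q_k\to\pm1$. On these sets, write $q_k=\pm e^{y_k}$ with $y_k\to0$.

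Consider $\sum_{k\in I_+\cup I_-}r_ky_kF_k$, which tends to zero. For $j\in I_+$ and $k\in I_-$, the two terms involving $t_{jk}$ combine to
$$-n_{jk}(y_j-y_k)\coth\frac{y_j-y_k}{2}\longrightarrow-2n_{jk}(W^*)<0.$$
All other terms tend to zero, because their entries of $t$ stay bounded. This is a contradiction. ∎

For a tie set $B$, let $Y_B$ consist of the vectors in $Y$ supported on $B$. Let $Y_0$ consist of those that are constant on each tie set. Then $Y=Y_0\oplus\bigoplus_BY_B$.

**Lemma B.2.** *Let $(W,t)\in Z$, where $W$ has positive entries. Then $J$ preserves this decomposition and is invertible on $Y_0$. On $Y_B$ it is multiplication by $A_k$, for any $k\in B$.*

*Proof.* Everything except invertibility on $Y_0$ follows from the formula for $J$. It suffices to show that $w\in Y$ and $Jw=0$ imply $\sum_{k\in B}r_kw_k=0$ for every tie set $B$.

First suppose that there is one level. We use a cancellation of poles like that in the $O(n)$ matrix model [4]. For any vector $w$, define
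$$A(z)=1-\sum_jr_jt(z,q_j),\qquad C_w(z)=\overline w+\sum_jr_jw_jt(z,q_j).$$
Then $F_k(w,t)=w_kA(q_k)-C_w(q_k)$. The even function $A(z)C_w(-z)+A(-z)C_w(z)$ has at most simple poles, at the points $\pm q_k$. Its residue at $q_k$ is $2q_k\sum_{j\in B}r_jF_j(w,t)$, where $B$ is the tie set of $k$. So if $F(w,t)=0$, the function equals its value at infinity:
$$A(z)C_w(-z)+A(-z)C_w(z)=2(1-r^2)\overline w.\tag{7}$$

The function $A$ has a simple pole at every $-q_j$. Taking $w=W$ in (7) therefore shows that $A(z)$ and $A(-z)$ have no common zero.

Now let $\overline w=0$ and $Jw=0$. By (7), $C_w/A$ is odd, so its poles occur in pairs $\pm z$. They can only be zeros of $A$, so there are none. The function is bounded at infinity and odd, hence zero. The vanishing of the residues of $C_w$ gives the assertion.

Next allow several levels. If $K$ is a union of lowest levels, (5) applied to $w$ gives
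$$(1+r-2r_K)\sum_{k\in K}r_kw_k=0.$$
The first factor is positive, so $w$ has weighted mean zero on each level.

Fix a level, and let $r^-$ and $r^+$ be the sums of $r_j$ below and above it. For $k$ in this level, (3) reads
$$(1-r^-+r^+)w_k-c=\sum_{j\text{ in the level}}r_j(w_j+w_k)t_{kj},$$
where $c$ does not depend on $k$. Summation shows that $c/(1-r^-+r^+)$ is the weighted mean of $w$ on the level. The same holds for $W$. So both restrictions solve a one-level system with coefficients $r_j/(1-r^-+r^+)$, whose sum is below one. The mean of $W$ is positive and that of $w$ is zero, so the first case applies. ∎

### B.2 Positive solutions, counting and merging

***Proof of Lemma 2.2.*** For positive $q$, we have $A_k\ge1-r>0$, so $J$ is invertible by Lemma B.2. The form (6) is positive definite. Hence $f$ is a local analytic diffeomorphism at each positive $q$, and $f(\mathbf 1)=\mathbf 1$.

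For fixed $W\in\mathcal O$, the numbers $r_kF_k$ are the partial derivatives of
$$\sum_kr_k(W_k-1)\theta_k-2\sum_{j<k}n_{jk}\log\cosh\frac{\theta_j-\theta_k}{2}.$$
This function is strictly concave on real vectors modulo constants. Uniqueness follows. ∎

***Proof of Lemma 3.1.*** *Part 1.* At $W=\mathbf 1$, the equations are $\sum_jr_jt_{kj}=0$. By (5), every point of $Z$ over $\mathbf 1$ has one level. Note that
$$\operatorname{Re}t_{kj}=\frac{|q_k|^2-|q_j|^2}{|q_k+q_j|^2}.$$
The equation of a class with largest $|q_k|$ thus forces all moduli to be equal.

Write $q_k=e^{\mathrm i\varphi_k}$ with $\varphi_N=0$ and $|\varphi_k|<\pi$. The solutions are the critical points of
$$\sum_{j<k}r_jr_k\log\Big|\cos\frac{\varphi_j-\varphi_k}{2}\Big|.$$
The hyperplanes $\varphi_j-\varphi_k=\pm\pi$ divide the cube into convex chambers. On each chamber, the function is strictly concave and tends to $-\infty$ at the boundary. So each chamber contains exactly one solution. There $t_{jk}$ is purely imaginary, so (6) is positive definite on real vectors and the solution is nondegenerate.

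To label the chambers, colour the points $q_k$ black and the points $-q_k$ white. Around the circle, $m$ maximal black runs alternate with $m$ white runs. The antipodal map shifts these $2m$ runs by $m$ places and exchanges colours, so $m$ is odd. The black runs define an odd necklace. It is constant on a chamber, since black and white points never meet.

Conversely, contract each run to a point and then space the $2m$ points evenly, keeping antipodal symmetry throughout. This joins any configuration, within its chamber, to the regular $m$-gon labelled by its necklace. Every odd necklace occurs on such a polygon. Chambers therefore correspond bijectively to odd necklaces.

Merging the blocks of a necklace gives a smaller system. Its solution with the same cyclic order also solves the original system. So the solution in the chamber is constant on blocks, and it is distinct on distinct blocks.

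To count necklaces, list the blocks starting from the one containing $N$, and then delete $N$. If $N$ was alone, the result is an ordered partition of $\{1,\dots,N-1\}$ with an even number of blocks. Otherwise it has an odd number. This is a bijection onto all ordered partitions, so $|X|=d_N$.

*Part 2.* By Lemma B.1 and the implicit function theorem, every target near $\mathbf 1$ has exactly $d_N$ solutions, all nondegenerate. The number of nondegenerate solutions is a constructible, lower semicontinuous function of $W$. Its generic and maximal value is therefore $d_N$, and $H_{\rm reg}$ is Zariski open. The implicit function theorem gives the covering.

At every point of $X$, all $A_k$ equal 1, so $J$ is invertible by Lemma B.2. Each component of the covering thus contains an open piece of the graph of $f$. That graph is irreducible. Hence the covering is connected and $f$ has degree $d_N$. ∎

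***Proof of Lemma 3.2.*** If $W_i=W_j$ and $q_i=q_j$, then (3) is exactly the system of the merged queue. The hyperplane $W_i=W_j$ contains $\mathbf 1\in H_{\rm reg}$. So its intersection with $H\setminus H_{\rm reg}$ is a proper algebraic subset, of real codimension at least two. Any loop for the merged queue can be deformed to avoid this subset without changing its permutation. Along the new loop, the continuations of merged solutions are also continuations in the original system, by local uniqueness. ∎

### B.3 A loop that exchanges two solutions

Let $L\subset H$ be the line $W_1=\dots=W_{N-1}$, and let $TL\subset Y$ be its direction. We use the parameter $\alpha$ given by
$$W(\alpha)=\frac{\widehat W(\alpha)}{\frac12+\alpha},\qquad \widehat W(\alpha)=\Big(\tfrac12,\dots,\tfrac12,\ \tfrac12+\frac{r\alpha}{r_N}\Big).$$
Thus $W(0)=\mathbf 1$. Put
$$u=r(1+\alpha),\qquad v=r\alpha+r_N,\qquad \tau_k=t_{kN},$$
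so that $u-v=\sum_{j<N}r_j$. Since (3) is homogeneous in $W$, we may substitute $\widehat W$. The system becomes
$$\alpha+v\tau_k+\sum_{j<N}r_jt_{kj}=0,\qquad k<N.\tag{8}$$
At any point satisfying (8),
$$A_k=1+\alpha+r\alpha\tau_k,\qquad k<N.\tag{9}$$
For three classes, the cubic (4) reduces on this line to
$$t\big(r_1r_2t^2+\alpha(r_1-r_2)t+uv-\alpha^2\big)=0.\tag{10}$$

***Proof of Lemma 3.3.*** Let $o(\alpha)$ be the solution of (8) with $q_1=\dots=q_{N-1}$. It has $\tau_k=-\alpha/v$.

The quadratic $uv-\alpha^2$ has leading coefficient $r^2-1<0$ and a positive constant term. So it has a simple positive root $\alpha_0$, at which $0<v<\alpha_0<u$. Set $W^*=W(\alpha_0)$ and $o^*=o(\alpha_0)$. The vector $W^*$ is positive. At $o^*$ we have $\tau_k=-u/\alpha_0<-1$, so $o^*\in U$.

By (9), every point of $Z$ over $W^*$ has the following property for $k<N$:
$$\tau_k\in[-u/\alpha_0,\infty)\quad\Longrightarrow\quad A_k\ge(1+\alpha_0)(1-r^2)>0.\tag{11}$$
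In particular, $J$ is invertible at $o^*$, and $Z$ is the graph of $f$ near that point.

We will show that the derivative of $\pi$ is more degenerate at $o^*$ than can be matched by any other point over $W^*$. This lets us isolate a single exchange near $o^*$.

**Step 1: $Z$ is smooth of dimension $N-1$ at every point $x$ over $W^*$.** In Steps 1 and 2, $\alpha=\alpha_0$.

Let $K$ be a nonempty proper union of lowest levels of $x$. If $N\in K$, summing the left side of (8) with weights $r_k$ over $k\notin K$ gives a positive number, which is impossible. So $N\notin K$, and summing over $K$ gives $r_K=u-\alpha$.

Unions of lowest levels are nested, so there is at most one such $K$. Put $K=\emptyset$ if there is none. Since $u-\alpha<u-v$, the top level contains $N$ and at least one other class.

Near $x$, the set $\overline U$ is a manifold of dimension $N-1$. As coordinates, take ratios within the levels and, if $K\ne\emptyset$, one ratio $q_k/q_N$ with $k\in K$. The formula for $D$ remains valid for variations of the top level.

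It suffices to show that the images of $J$ and $D$ span $Y$. By Lemma B.2, we need only consider a tie set $B$ with $|B|\ge2$ on which $A_k=0$. Choose $k\in B$ with $k<N$. By (11), $\tau_k\ne0,-1$. Hence $B$ lies in the top level and does not contain $N$.

Scale so that $q_N=1$, and put
$$E(z)=\alpha+r_K+v\,t(z,1)+\sum_{j<N,\ j\notin K}r_jt(z,q_j).\tag{12}$$
Since $z\,\partial_zt(z,q)=(1-t(z,q)^2)/2$, the map $D$ acts on $Y_B$ as multiplication by $q_kE'(q_k)/(\frac12+\alpha)$. We must show that $E'(q_k)\ne0$.

Let $z_1,\dots,z_m$ be the distinct values of $q_j$ in the sum (12). By (8), they are zeros of $E$. The quotient $E(z)/\prod_it(z,z_i)$ is thus regular on the sphere, apart from at most a simple pole at $-1$. Hence
$$E(z)=\big(a+a'\,t(z,1)\big)\prod_it(z,z_i)$$
for constants $a,a'$. Now
$$E(\infty)=\alpha+u,\qquad E(0)=\alpha-u+2r_K=\pm(\alpha-u),$$
so $\{a,a'\}=\{\alpha,u\}$. If $E'(q_k)=0$, then $a+a'\tau_k=0$, and $\tau_k$ is $-\alpha/u$ or $-u/\alpha$. By (11), this contradicts $A_k=0$.

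**Step 2: if the image of $d\pi_x$ lies in $TL$, then $x=o^*$.**

If $J$ is singular, its kernel contains a space $Y_B\ne0$ with $N\notin B$, as in Step 1. This space lies in the image of $d\pi_x$ but not in $TL$. So $J$ is invertible.

Vary $\theta_N$ alone. The resulting vector $D\eta$ has entries proportional to $1-\tau_k^2$ for $k<N$, with a nonzero factor. By assumption, $D\eta\in J(TL)$. Differentiating (8) in $\alpha$ shows that $J(TL)$ is spanned by a vector with entries $1+r\tau_k$ for $k<N$. Hence, for some constant $\kappa$,
$$1-\tau_k^2=\kappa(1+r\tau_k),\qquad k<N.$$

If $K\ne\emptyset$, a class with $\tau_k=-1$ forces $\kappa=0$. This is impossible, because the top level contains a class $k<N$, and for it $\tau_k\ne\pm1$. So $x\in U$, and the $\tau_k$ with $k<N$ take at most two values.

Suppose that they take two values. Merging classes with equal values gives a three-class solution with $t\ne0$. Since $uv=\alpha^2$, a nonzero root of (10) is simple. The merged solution is therefore nondegenerate, and it extends holomorphically over a two-dimensional set of targets. Then $d\pi_x$ has rank at least two, a contradiction. So there is one value, and $x=o^*$.

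**Step 3: the local form of $f$ at $o^*$.** Use coordinates $\theta_1,\dots,\theta_{N-1}$, with $\theta_N=0$. Let $M_q$ be the form (6) at $(f(q),q)$, and put
$$S=\Big\{\xi\in\mathbb C^{N-1}:\sum_{k<N}r_k\xi_k=0\Big\}.$$
For $\xi\in S$ and any $\eta$, formula (6) gives
$$M_{o(\alpha)}(\xi,\eta)=\frac{uv-\alpha^2}{(1+2\alpha)v}\sum_{k<N}r_k\xi_k\eta_k.\tag{13}$$
Also $f(o(\alpha))=W(\alpha)$. It follows that at $o^*$,
$$\ker df=\ker M=S,\qquad \operatorname{im}df=TL.$$

Let $Q_\eta$ be the derivative of $M_q$ at $o^*$ in direction $\eta$, restricted to $S\times S$. We claim that
$$Q_\eta(\xi,\zeta)=\sum_{k<N}r_k(\Lambda\eta)_k\,\xi_k\zeta_k,\tag{14}$$
where $\Lambda$ is a linear map that acts by a nonzero scalar on $S$ and by a nonzero scalar on $(1,\dots,1)$. In particular, $\Lambda$ is invertible.

The direction $(1,\dots,1)$ is tangent to $o(\alpha)$. There the claim follows from (13), since $\alpha_0$ is a simple root. If $\eta\in S$, the numbers $n_{jk}$ do not change to first order. Neither does $1-t_{jk}^2$ for $j,k<N$, because $t_{jk}=0$. The derivative of $1-\tau_k^2$ is $-\tau(1-\tau^2)\eta_k$, where $\tau=-u/\alpha_0\ne0,\pm1$. Since $n_{kN}$ is proportional to $r_k$, this proves (14).

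In a basis adapted to $S$, we obtain
$$\det M_{o^*+\varepsilon\eta}=C\varepsilon^{N-2}\det Q_\eta+O(\varepsilon^{N-1}),\qquad C\ne0,\tag{15}$$
locally uniformly in $\eta$. The polynomial $\det Q_\eta$ is not identically zero, as the choice $\Lambda\eta=(1,\dots,1)$ shows.

**Step 4: choice of critical points near $o^*$.** For $q$ near $o^*$, associate with $\xi$ the linear form
$$\nu(w)=\sum_{k<N}r_k\xi_k(Jw)_k$$
on $Y$. This is an isomorphism onto the dual of $Y$, and $\nu\circ df_q=M_q(\xi,\cdot)$. At $o^*$, it maps $S$ onto the forms that vanish on $TL$.

Choose $\xi\in S$, with associated form $\nu$ at $o^*$, such that:

- (i) every $\xi_k$ is nonzero;
- (ii) $\sum_{k<N}r_k/\xi_k\ne0$;
- (iii) for each $x\ne o^*$ over $W^*$, the form $\nu$ does not vanish on the image of $d\pi_x$.

A generic $\xi$ will do. The function in (ii) is not identically zero, because $N-1\ge3$ allows $\xi_1\to0$ while the other entries have nonzero limits. Condition (iii) excludes finitely many proper subspaces, by Lemma B.1 and Step 2.

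Consider the map
$$\Theta(q,\nu')=\big(f(q),\ \nu',\ \nu'\circ df_q\big).$$
We claim that it is an immersion at $(o^*,\nu)$. A vector in the kernel of $d\Theta$ has the form $(\eta,0)$ with $\eta\in S$. Differentiate the last component and evaluate on $\zeta\in S$. Since $\zeta\in\ker M$, this gives $Q_\eta(\xi,\zeta)=0$. By (14), $\eta_k\xi_k$ does not depend on $k$. Then $\eta\in S$ and (ii) force $\eta=0$. So $\Theta$ is an injective immersion near $(o^*,\nu)$.

By Lemma B.1, $f$ is a finite holomorphic map near $o^*$. Choose a small connected neighbourhood $V$ of $o^*$ that $f$ maps properly onto a ball $\Omega$ around $W^*$. Let $R\subset V$ be the hypersurface $\det M_q=0$. Nondegenerate points are dense in $V$, and the covering of Lemma 3.1 is closed in $H_{\rm reg}\times U$. Hence every point of $V$ over $H_{\rm reg}$ belongs to that covering. In particular, $f(R)\subset H\setminus H_{\rm reg}$.

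Now take $\eta$ with $(\Lambda\eta)_k=1/\xi_k$. By (14), the kernel of $Q_\eta$ is exactly $\mathbb C\xi$. Apply Hurwitz's theorem to (15), divided by $\varepsilon^{N-2}$, on a generic line through $\eta$. This gives points
$$q^\ell=o^*+\varepsilon_\ell\eta^\ell\in R,\qquad 0\ne\varepsilon_\ell\to0,\quad \eta^\ell\to\eta.$$

Since $f$ is finite, the following holds at a generic point of $R$. There are local coordinates in the source and the target in which
$$f(\sigma,y)=(\sigma^e,y),\qquad e\ge2,\quad y\in\mathbb C^{N-2},$$
and $H\setminus H_{\rm reg}$ is locally the image of $\{\sigma=0\}$. Move each $q^\ell$ by $o(\varepsilon_\ell)$ within $R$ so that it is such a point. Put $W^\ell=f(q^\ell)$.

Let $\xi^\ell$ be a unit vector in $\ker M_{q^\ell}$. Every limit of these vectors lies in $S$. For $\zeta\in S$, we have $(M_{q^\ell}-M_{o^*})(\xi^\ell,\zeta)=0$. Dividing by $\varepsilon_\ell$ shows that every limit lies in $\ker Q_\eta$. After rescaling, therefore, $\xi^\ell\to\xi$.

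The associated forms $\nu^\ell$ tend to $\nu$. The kernel of $\nu^\ell$ is the image of $df_{q^\ell}$, which is the tangent hyperplane of $H\setminus H_{\rm reg}$ at $W^\ell$.

Finally, $e=2$ for large $\ell$. Indeed, if $e\ge3$, then $(\partial_\sigma,0)$ lies in the kernel of $d\Theta$ at $(q^\ell,\nu^\ell)$.

**Step 5: a small loop around $H\setminus H_{\rm reg}$ near $W^\ell$ gives a transposition.**

Consider a cycle of length $e'\ge2$ in the permutation of this loop. It is parametrized by a holomorphic map into $Z$ over the targets $(\sigma^{e'},y)$, $\sigma\ne0$. By Lemma B.1, this map is bounded, so it extends to $\sigma=0$. Call its value $x^\ell$ over $W^\ell$ the *centre* of the cycle.

For large $\ell$, the centre is a smooth point of $Z$, by properness and Step 1. The restriction to $\sigma=0$ shows that the image of $d\pi_{x^\ell}$ contains $\ker\nu^\ell$. Since $e'\ge2$, the map $\pi$ is not locally invertible there. So the image equals $\ker\nu^\ell$.

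Suppose that for infinitely many $\ell$ some centre $x^\ell$ differs from $q^\ell$. A subsequence converges to a point $x$ over $W^*$. Since $Z$ is smooth at $x$, the form $\nu$ vanishes on the image of $d\pi_x$. By (iii), $x=o^*$. But then
$$\Theta(x^\ell,\nu^\ell)=(W^\ell,\nu^\ell,0)=\Theta(q^\ell,\nu^\ell)$$
for large $\ell$ in the subsequence, contradicting injectivity.

So for large $\ell$, every nontrivial cycle has centre $q^\ell$. The local degree of $f$ there is two. The loop therefore exchanges two solutions in $V$ and fixes all other solutions.

**Step 6: transport to the FCFS target.** The set $V\cap f^{-1}(H_{\rm reg})$ is a connected covering of $\Omega\cap H_{\rm reg}$. Within it, move one of the two exchanged solutions to $o(\alpha)$, where $\alpha$ is near $\alpha_0$ and $W(\alpha)\in H_{\rm reg}$. The other solution moves to some $q\in V$ over $W(\alpha)$. The monodromy group at $W(\alpha)$ contains the transposition of $o(\alpha)$ and $q$.

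The numbers $q_1,\dots,q_{N-1}$ are zeros of the function (12) formed from $\alpha$ and $q$, with $K=\emptyset$. They lie near their common value $z^*$ at $o^*$. At $o^*$, this function is nonconstant, has degree at most two, and is regular at $z^*$. If $V$ was chosen small enough, Rouché's theorem therefore shows that $q_1,\dots,q_{N-1}$ take at most two values. Since $N-1\ge3$, two of them coincide.

The same is true for the continuation of $q$ to all nearby $\alpha$. By analyticity, one equality $q_i=q_j$ with $i<j<N$ holds identically. Continuing both solutions within $L\cap H_{\rm reg}$ to $\alpha=0$ gives a transposition in $G$ of two elements of $X_{ij}$. ∎

## Appendix C. Proofs of theorems

For $X'\subset X$, let $\operatorname{Sym}(X')$ be the group of permutations of $X$ that fix every point outside $X'$. Write $d=d_N$, and let $\operatorname{Alt}(d)$ be the alternating group.

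***Proof of Theorem 3.4.*** We use induction on $N$, for all load vectors at once. The case $N=2$ is trivial.

For $N=3$, the quadratic factor in (10) has discriminant
$$\alpha^2(r_1+r_2)^2-4r_1r_2uv.$$
This polynomial has degree at most two in $\alpha$. It is negative at $\alpha=0$ and positive where $v=0$, so it has a simple zero. A loop around that zero exchanges two solutions and fixes the third. A transitive group on three letters with a transposition is symmetric.

For $N=4$, the group $G$ is transitive of prime degree 13 and contains a transposition by Lemma 3.3. It is therefore symmetric.

Let $N\ge5$. By induction and Lemma 3.2, every permutation of each $X_{ij}$ is the restriction of an element of $G$. So if $G$ contains one transposition in $\operatorname{Sym}(X_{ij})$, conjugation shows that it contains all of $\operatorname{Sym}(X_{ij})$. By Lemma 3.3, this happens for some pair $\{i,j\}$.

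For any other pair $\{k,l\}$, the set $X_{ij}\cap X_{kl}$ has $d_{N-2}\ge3$ elements. Hence $G$ also contains $\operatorname{Sym}(X_{kl})$. These sets have a common point, so $G\supset\operatorname{Sym}(X')$, where $X'$ is their union.

A necklace outside $X'$ has only singleton blocks, so $|X\setminus X'|\le(N-1)!$. Counting ordered partitions with $N-1$ or $N-2$ blocks gives
$$d\ge(N-1)!+\binom{N-1}{2}(N-2)!>2(N-1)!.$$
Thus $|X'|>d/2$, and every translate of $X'$ under $G$ meets $X'$. By transitivity, these translates cover $X$. Their symmetric groups generate $\operatorname{Sym}(X)$, so $G=\operatorname{Sym}(X)$.

Near any point of $\mathcal O$, the positive solution is a local inverse of $f$. Its ratios therefore generate a copy of $\mathbb C(U)$ over $\mathbb C(H)$. For $N\ge3$, the stabilizer of a point in $\operatorname{Sym}(X)$ is a maximal subgroup, so this extension has no proper intermediate field.

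The ratio $p_i/p_j$ equals 1 at the one-block necklace, and differs from 1 at a three-block necklace separating $i$ and $j$. It is thus not in $\mathbb C(H)$, and so it generates the extension. ∎

***Proof of Theorem 3.5.*** By Theorem 3.4, a single step of type (c) and degree $d$ suffices.

For the lower bound, we give the classical argument (see [12]). Let $P$ be the minimal polynomial of $p_i/p_j$ over $\mathbb C(H)$, and consider a chain of order $m<d$. Every field in the chain is closed under differentiation. We show that the Galois group of $P$ over each field contains $\operatorname{Alt}(d)$. This group is simple and non-abelian, since $d\ge13$.

Consider one step $\mathbb F\subset\mathbb F(y)$. If $y$ is transcendental over $\mathbb F$, the Galois group does not change. Otherwise, let $e$ be the degree of $y$. Derivations extend uniquely to the normal closure and commute with its automorphisms.

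- In case (a), $ey-\operatorname{Tr}y$ has zero derivatives and is a complex constant. So $y\in\mathbb F$.
- In case (b), $y^e/\operatorname{Norm}y$ is a complex constant. So $y^e\in\mathbb F$, and the extension is cyclic. The new group is normal in the old one with cyclic quotient, and hence still contains $\operatorname{Alt}(d)$.
- In case (c), the new group has index at most $e<d$ in the old one. Since $\operatorname{Alt}(d)$ has no proper subgroup of index below $d$, it is still contained in the new group.

So $P$ remains irreducible over the last field, which therefore does not contain $p_i/p_j$. ∎

***Proof of Theorem 3.6.*** By (1) and Lemma 2.1, the map from the $N-1$ ratios $b_k/b_{k+1}$ to $W$ is rational and injective on a real open set. Its image is therefore Zariski dense in $H$, and $\mathbb C(H)$ embeds in the field $\mathbb C(b)$ of rational functions of these ratios.

By Appendix A, $\mathbb C(b)$ is reached from $\mathbb C(H)$ by extensions of degree at most two. As in case (c) above, the Galois group of $P$ over $\mathbb C(b)$ contains $\operatorname{Alt}(d)$. So $P$ is irreducible over $\mathbb C(b)$, and the preceding proof applies with $\mathbb F_0=\mathbb C(b)$. ∎

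***Proof of Theorem 4.1.*** For rational loads, $H$ and $f$ are defined over $\mathbb Q$. Hence the minimal polynomial $P$ of $p_1/p_2$ has coefficients in $\mathbb Q(W_1,\dots,W_{N-1})$. Its Galois group over this field contains its group over $\mathbb C(H)$, so it is the full symmetric group.

We use Hilbert's irreducibility theorem in the following form (see [16, Chapter 3]). For a separable polynomial over $\mathbb Q(W_1,\dots,W_{N-1})$, the rational points at which the specialization is defined, is separable and has the same Galois group are dense in $\mathbb R^{N-1}$. At each such point of $\mathcal O$, the number $p_1/p_2$ is a root of the specialized polynomial. A symmetric group on $d\ge13$ letters is not solvable, and the result follows. ∎
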